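# Ignoring the Covariates in a Density Ratio Model: Causal Inference from Unlinked Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Adjusting for confounders normally requires observing them together with the response. Zhang, Reid and Sun (2024) model counterfactual distributions as exponential tilts of an unknown baseline and, to save computation, estimate this baseline from the responses alone. We ask how much the responses alone reveal. Their approximation is inconsistent for almost every parameter value, but the idea behind it holds in a strong form. Consider binary and bounded continuous covariates with smooth positive densities, any continuous baseline, and almost any regression coefficients. With a polynomial basis, the response distributions of two treatment groups determine the baseline, and they determine the coefficients up to relabeling the covariates. When a separate file supplies the covariate distributions, we find the exact identified set for all power and logarithmic bases. The counterfactual distributions are then all identified if and only if the groups' covariate distributions have the same symmetries. For bounded responses and no symmetries, an empirical likelihood estimator is root-$n$ consistent and efficient, although no unit has both its response and its covariates recorded.

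## 1 Introduction

Observational studies remove confounding by comparing the responses of units with similar covariates. Often, however, one source records treatments and responses, another records treatments and covariates, and the records cannot be matched.

Most work on this situation either gives bounds or adds strong restrictions. Fan et al. (2014) derive sharp bounds on counterfactual distributions, and D'Haultfoeuille et al. (2025) bound linear regression coefficients. Evans et al. (2018) obtain point estimates under a parametric outcome model, while Schur et al. (2026) use the variable common to both files as an instrument. In unlinked linear regression, Azadkia and Balabdaoui (2024) and Balabdaoui et al. (2025) take the noise distribution as given and identify the coefficients for special covariate distributions, often up to signs and permutations. Closest to our model, Zou et al. (2002) study mixtures of two exponentially tilted components with known proportions. In causal terms, this is one binary covariate and no treatment effect.

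Zhang et al. (2024) propose a density ratio model (DRM; Anderson, 1979) for the conditional counterfactual distributions, and fit it to linked data by empirical likelihood (EL; Owen, 2001). Their Algorithm 2 finds the baseline by discarding the covariates and fitting a marginal DRM to the responses. They argue that little information is lost in this step. This raises a question: can the conditional model really be recovered from its margins?

In this paper, we show that it can, and that the information lies in what the approximation discards. The ratio of two marginal response densities is free of the baseline, and its departure from the log-linear form identifies the covariate effects. We allow an unknown baseline, any number of dependent covariates, and a treatment that changes every coefficient. Two treatment groups suffice, and no instrument is needed.

Our proofs borrow three ideas. Eliminating an unknown common factor by cross-multiplication comes from blind channel identification (Xu et al., 1995). Reading a polytope from the vertex terms of an exponential integral is used in inverse moment problems (Gravin et al., 2012). Comparing the extreme exponents of two products is Ostrowski's argument for Newton polytopes.

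## 2 The problem setup

Let $A\in\{1,\dots,K\}$, $K\ge2$, be the treatment, $X\in\mathbb R^p$ the covariates, and $Y=Y(A)$ the response. Let $F_a$ and $\mu_a$ be the distributions of $Y$ and of $X$ given $A=a$, and let $\pi_a=P(A=a)>0$.

For a basis $q=(q_1,\dots,q_d)^\top$ and a distribution $G$, let $G^b$ be the *tilt* of $G$, the distribution proportional to $e^{b^\top q}dG$. The DRM states that $Y(a)$ given $X=x$ has distribution $G_0^{\beta_a(x)}$. That is,
$$
dG(y|x,a)=k_a(x,y)\,dG_0(y),\qquad k_a(x,y)=\exp\{\alpha_a(x)+\beta_a(x)^\top q(y)\},
$$
where $\alpha_a(x)$ is the normalizing constant. We use the linear specification of Zhang et al. (2024), with an intercept:
$$
\beta_a(x)=\gamma_a+\sum_{l=1}^p x_l\,b_{al},\qquad \gamma_a,b_{al}\in\mathbb R^d .
$$
We call the $b_{al}$ the slopes and collect all the coefficients in $\theta$. Integrating out the covariates gives the exact marginal model
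$$
dF_a=L_a\,dG_0,\qquad L_a(y)=\int k_a(x,y)\,d\mu_a(x). \tag{1}
$$

Our targets are the distributions of $Y(a)$ given $A=c$,
$$
F_{a|c}=\int G(\cdot|x,a)\,d\mu_c(x).
$$
With the $\pi_c$, they determine the average and quantile treatment effects, both overall and on the treated.

### 2.1 Assumptions for identifiable causal inference

We assume stable unit treatment values and unconfoundedness given $X$, together with three conditions.

**Basis.** The $q_j$ are distinct members of $\{y^s:s>0\}\cup\{\log y\}$, listed in decreasing order of growth. Responses lie in $I=(0,\infty)$. If all the $q_j$ are integer powers, we call the basis *polynomial* and allow $I=\mathbb R$. For positive responses, this covers every explicit basis in Zhang et al. (2024).

**Baseline.** The support of $G_0$ has a limit point in $I$. Each set $\beta_a([0,1]^p)$ lies in the interior $\mathcal N(G_0)$ of $\{b:\int e^{b^\top q}dG_0<\infty\}$. We call such coefficients *admissible*.

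**Covariates.** After rescaling, $X$ lies in a product $\mathcal X$ of $p$ factors, each equal to $[0,1]$ or $\{0,1\}$. Each $\mu_a$ has a positive density with respect to the product $\lambda$ of Lebesgue and counting measures. The density is *smooth*, meaning infinitely differentiable in the continuous coordinates up to the boundary.

A *specification* is a triple $(\theta,G_0,\mu)$ satisfying these conditions. Replacing $G_0$ by $G_0^\delta$ and every $\gamma_a$ by $\gamma_a-\delta$ changes no conditional distribution. We call this *recentering*, and we center the true specification by $\gamma_1=0$. "Almost all" refers to Lebesgue measure on the admissible coefficients.

## 3 Identifiability of the DRM from its margins

### 3.1 The marginal approximation is inconsistent

Algorithm 2 of Zhang et al. (2024) replaces each mixture $L_a$ in (1) by a single exponential. The resulting error does not vanish in large samples.

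**Proposition 3.1.** *Fix $\mu$, $\pi$ and a baseline $G_0$ with compact support in $I$. For almost all $\theta$, the baseline fitted to i.i.d. observations of $(A,Y)$ under the marginal DRM converges, after recentering, to a distribution that is not a tilt of $G_0$.*

All proofs are in the supplementary material.

### 3.2 The responses determine the baseline

Let $\Sigma$ be the symmetry group of the cube $[0,1]^p$. Its elements permute the coordinates and replace some $x_l$ by $1-x_l$. We call the $Kp$ slopes *separated* in the following cases:

- $d=1$, and they are nonzero with pairwise irrational ratios;
- $d\ge2$, their first components are nonzero, and the ratios of second to first component are distinct.

Almost all slopes are separated.

**Theorem 3.2.** *Suppose that $(\theta,G_0,\mu)$ has separated slopes, and that a specification $(\theta',G_0',\mu')$ gives the same $F_1,\dots,F_K$.*

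*(a) After recentering the second specification, $\beta_a'=\beta_a\circ\sigma_a$ for some $\sigma_1,\dots,\sigma_K\in\Sigma$.*

*(b) Let the basis be polynomial. For every $G_0$, $\mu$ and intercepts, and almost all slopes, this recentering also gives $G_0'=G_0$.*

*(c) Let $d=1$, let some covariate be continuous, and let $0<G_0(E)<1$. Then no estimator of $G_0(E)$ based only on observations of $(A,Y)$ is regular at rate $\sqrt n$.*

The marginal DRM is the specification with zero slopes, so by (a) it is never correct when the slopes are separated. By transforming the response, (b) extends to every scalar basis and to bases of rational powers.

The theorem uses no covariate data. For example, let $p=d=1$, and suppose that the slopes are known to share a sign. Then all the $\sigma_a$ coincide. Once $G_0$ is known, uniqueness of Laplace transforms in (1) gives the distribution of $\beta_a(X)$ in group $a$. Thus, for almost all such slopes, every $F_{a|c}$ is identified even if the confounder is never measured.

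Part (c) shows the price of ignoring the covariates entirely. We shall see that an unlinked covariate file restores the parametric rate.

### 3.3 Unlinked covariates determine the causal effects

Let $\Sigma_a$ be the group of those $\sigma\in\Sigma$ that preserve $\mu_a$. Unlinked data cannot distinguish $\beta_a$ from $\beta_a\circ\sigma$ for such $\sigma$, even when $G_0$ is known. Our main identification result says that an unknown baseline adds no further ambiguity.

**Theorem 3.3.** *Fix any basis, $G_0$, $\mu$ and intercepts as in Section 2.1. For almost all slopes, the following hold.*

*(a) Up to recentering, the specifications that give the same $(F_a,\mu_a)_{a\le K}$ are exactly those with*
$$
G_0'=G_0,\qquad \mu'=\mu,\qquad \beta_a'=\beta_a\circ\sigma_a,\quad \sigma_a\in\Sigma_a .
$$

*(b) The distribution $F_{a|c}$ is identified if and only if $\Sigma_a\subseteq\Sigma_c$. In particular, all the $F_{a|c}$ are identified if and only if $\Sigma_1=\dots=\Sigma_K$.*

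The condition in (b) involves only the covariate file. For instance, $\Sigma_a$ is trivial whenever the $p$ numbers $|E(X_l\mid A=a)-1/2|$ are nonzero and distinct.

## 4 Empirical likelihood inference

Let $R$ indicate the file in which a unit appears. We observe $n$ independent copies of $(A,R,RY,(1-R)X)$, where $R$ is independent of $(X,Y)$ given $A$. The probabilities $\rho_a=P(A=a,R=1)$ and $\tau_a=P(A=a,R=0)$ are positive and otherwise unrestricted.

Model (1) gives the log-EL
$$
\ell_n(\theta,G_0,\mu)=\sum_{i:R_i=1}\log\big[G_0\{Y_i\}L_{A_i}(Y_i)\big]+\sum_{i:R_i=0}\log\mu_{A_i}\{X_i\}. \tag{2}
$$
We maximize it over $\theta$ in a compact set $\Theta$ of coefficients with $\gamma_1=0$, over distributions $G_0$ on the observed responses, and over distributions $\mu_a$ on the observed covariates of group $a$. For any maximizer, set
$$
\widehat F_{a|c}=\int\widehat G(\cdot|x,a)\,d\widehat\mu_c(x).
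$$

### 4.1 The likelihood equations

The law $P$ of an observation is described by the measures $\nu_a=\rho_aF_a$ and $\xi_a=\tau_a\mu_a$. Put $\nu=\sum_a\nu_a$ and
$$
w_a(x)=\int\frac{k_a(x,y)}{L_a(y)}\,d\nu_a(y),\qquad W(y)=\sum_a\int k_a(x,y)\,w_a(x)\,d\mu_a(x).
$$
With $\nu_a,\xi_a,\pi_a$ replaced by their empirical versions, a maximizer with $\theta$ interior to $\Theta$ satisfies
$$
dG_0=\frac{d\nu}{W},\qquad d\mu_a=\frac{d\xi_a}{\pi_a-w_a},\qquad \sum_a\int\nabla_\theta\log L_a\,d\nu_a=0. \tag{3}
$$
The first equation resembles the one for linked data. Here each covariate value is weighted by the share of the responses that the model attributes to it.

### 4.2 Theoretical properties

We impose the same compactness conditions as the consistency theorem of Zhang et al. (2024).

**Theorem 4.1.** *In addition to Section 2.1, assume that (i) $G_0$ is supported in a compact interval $\mathcal Y\subset I$, and $\theta$ is interior to $\Theta$; (ii) every $\Sigma_a$ is trivial; and (iii) the slopes are separated and lie outside the null set of Theorem 3.3.*

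*(a) The estimators $\widehat\theta$ and $\int h\,d\widehat F_{a|c}$, for every bounded measurable $h$, are asymptotically linear, root-$n$ asymptotically normal, and semiparametrically efficient for the unlinked data.*

*(b) As a process indexed by half-lines, $\sqrt n(\widehat F_{a|c}-F_{a|c})$ converges weakly in $\ell^\infty(\mathbb R)$ to a Gaussian process.*

*(c) Identification within $\Theta$, and conclusions (a) and (b), persist for all $(\theta,G_0,\mu)$ in a neighborhood of the given point. Here $G_0$ and $\mu_a$ range over all distributions on $\mathcal Y$ and $\mathcal X$, with the topology of weak convergence.*

The delta method then gives normal limits for average treatment effects, and for quantile treatment effects wherever the distribution functions have positive derivatives.

The points satisfying (i)–(iii) are dense among those with $\theta$ interior to $\Theta$. By (c), the conclusions therefore hold on an open dense subset of the model with unrestricted covariate distributions. Irrational ratios and smooth densities serve only to exhibit this set.

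## 5 Examples

### 5.1 One binary covariate

In this case the exceptional set is explicit. Let $K=2$, $q(y)=y$ and $X\in\{0,1\}$, with $\mu_a\{1\}\ne1/2$ in both groups and at least one nonzero slope. Then **the unlinked data identify the model if and only if the marginal DRM is false.** Equal slopes are allowed.

If the marginal DRM holds, then zero slopes with baseline $F_1$ reproduce the data, so identification fails.

Otherwise, write $L_a$ as an exponential times $P_a(y)=1+r_ae^{|b_a|y}$ with $r_a>0$, taking $P_a=1$ if $b_a=0$. Failure of the marginal DRM means $P_1\ne P_2$. Any other solution satisfies $L_1'L_2=L_1L_2'$, and comparing the two sides as $y\to-\infty$ gives $P_1'P_2=P_1P_2'$.

A product of two such factors determines the unordered pair. Distinct exponents can be read off together with their coefficients, while for equal exponents we obtain the sum and product of the coefficients. Hence $P_a'=P_a$, and $G_0'$ is a tilt of $G_0$. After recentering, $\beta_a(X)$ and $\beta_a'(X)$ have the same distribution in group $a$. Since $\mu_a\{1\}\ne1/2$, this forces $\beta_a'=\beta_a$.

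### 5.2 Gaussian covariates

The conclusions can fail for unbounded covariates. Let $q=(y^2,y)^\top$, $\mu_a=N(\bar x_a,1)$ and $F_a=N(\bar y_a,s_a^2)$. For any $|t_a|<s_a$, the model
$$
Y\mid X=x,A=a\ \sim\ N\big(\bar y_a+t_a(x-\bar x_a),\ s_a^2-t_a^2\big)
$$
is a DRM with these margins. The mean of $F_{1|2}$ is $\bar y_1+t_1(\bar x_2-\bar x_1)$, which ranges over an interval if $\bar x_1\ne\bar x_2$. Here too, identification fails where the marginal DRM is exact.

## 6 Discussion

We have shown that the conditional DRM can be recovered from its margins. The response distributions determine the coefficients up to relabeling. An unlinked covariate file fixes the labels, up to its own symmetries, and permits efficient root-$n$ inference through the likelihood (2).

The identification rests on the functional form of the DRM, and we claim no robustness to misspecification. The information is singular at zero slopes, so the asymptotic variance may be very large when the covariates are weak. We have not studied finite-sample performance, and our theory concerns a global maximizer of a criterion that need not be concave. Two cases remain open: Theorem 3.2(b) for general bases such as $(y,\log y)$, and slopes constrained to be equal across groups, which we have settled only for one binary covariate.

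# Supplementary Materials

## A Proofs

We use two facts repeatedly. An analytic function on $I$ that vanishes $G_0$-almost everywhere vanishes identically. A real-analytic function on a connected open set is either identically zero or nonzero almost everywhere. We write $e_1$ for the first coordinate vector of $\mathbb R^d$.

**Proof of Proposition 3.1.** Let $V$ be the span of $1,q_1,\dots,q_d$. Under the marginal DRM, the fitted mass at $Y_i$ is proportional to $1/\sum_a e^{\widehat\ell_a(Y_i)}$. Here the $\widehat\ell_a\in V$ are the linear predictors in the multinomial logistic regression of $A$ on $q(Y)$ (Qin and Zhang, 1997; Chen and Liu, 2013). Adding a common element of $V$ to them amounts to recentering.

With $\ell_1=0$, the population logistic log-likelihood is coercive and has a negative definite Hessian. By concavity, $\widehat\ell_a$ converges to its maximizer $\ell_a$. The fitted baseline therefore converges to a distribution proportional to $e^{\Lambda_\theta}G_0$, where
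$$
\Lambda_\theta=\log\sum_a\pi_aL_a-\log\sum_ae^{\ell_a}.
$$
This limit is a tilt of $G_0$ exactly when $\Lambda_\theta\in V$. Every $\theta$ is admissible, and by the implicit function theorem the squared $L^2(G_0)$ distance from $\Lambda_\theta$ to $V$ is analytic in $\theta$. It suffices to find one $\theta$ at which this distance is positive.

Take $\beta_a(x)=\epsilon x_1e_1$ and put $v_a=\operatorname{Var}(X_1\mid A=a)>0$. A cumulant expansion gives, uniformly on the support of $G_0$,
$$
\log L_a=\ell_a^\circ+\tfrac12\epsilon^2v_aq_1^2+O(\epsilon^3),\qquad \ell_a^\circ\in V,\quad\ell_a^\circ=O(\epsilon).
$$
The population logistic score at $\log\pi_a+\ell_a^\circ$ is thus $O(\epsilon^2)$. Hence, up to a common element of $V$, we have $\ell_a=\log\pi_a+\ell_a^\circ+r_a$ with $r_a\in V$ and $r_a=O(\epsilon^2)$. Modulo $V$, it follows that
$$
\Lambda_\theta=\tfrac12\epsilon^2\Big(\sum_a\pi_av_a\Big)q_1^2+O(\epsilon^3).
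$$
Since $q_1^2\notin V$, the distance is positive for small $\epsilon\neq0$. ∎

**Lemma A.1.** *Let $f$ be smooth on a product of $N$ factors $[0,1]$ or $\{0,1\}$, and let $C$ index the continuous factors. For $z\in\mathbb C^N$, put*
$$
J(z)=\Big(\prod_{l\in C}z_l\Big)\int f(x)e^{z^\top x}d\lambda(x),\qquad \varepsilon_v=\prod_{l\in C}(2v_l-1).
$$

*(i) Suppose each $\operatorname{Re}z_l$ tends to $+\infty$ or $-\infty$, and let $v_l$ be $1$ or $0$ accordingly. Then $J(z)=e^{z^\top v}\{\varepsilon_vf(v)+o(1)\}$.*

*(ii) If $b\in\mathbb R^N$ has no zero coordinate, then as $t\to\infty$,*
$$
J(itb)=\sum_{v\in\{0,1\}^N}\varepsilon_vf(v)e^{itb^\top v}+o(1).
$$

*Proof.* Integrate by parts once in each continuous coordinate. Then $J(z)$ equals $\sum_v\varepsilon_vf(v)e^{z^\top v}$ plus finitely many integrals, over faces of positive dimension, of a derivative of $f$ times $\pm e^{z^\top x}$. For (i), divide by $e^{z^\top v}$ and use dominated convergence. For (ii), use the Riemann–Lebesgue lemma. ∎

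**Proof of Theorem 3.2(a).** Consider groups 1 and 2. From $L_a\,dG_0=L_a'\,dG_0'$ we obtain
$$
L_1'L_2=L_1L_2'\quad\text{on }I. \tag{4}
$$
The left side is the integral over $\mathcal X\times\mathcal X$ of a smooth positive function times $e^{B^\top q(y)}$, where $B(x,\tilde x)=\beta_1'(x)+\beta_2(\tilde x)$. The right side has the same form with $\tilde B(x,\tilde x)=\beta_1(x)+\beta_2'(\tilde x)$. Write $B_0$ for the intercept of $B$ and $B_1,\dots,B_{2p}$ for its slopes. Before applying Lemma A.1, we integrate out any coordinate whose slope is zero.

*Step 1: extreme exponents.* We define an additive map $\iota=(\iota_1,\iota_2)$ from coefficients to $\mathbb R^2$. For $d\ge2$, it returns the first two components.

For $d=1$, it is a $\mathbb Q$-linear injection on the rational span of all the coefficients in $\theta$ and $\theta'$. We choose it so that the true slopes have $\iota_1\ne0$ and distinct ratios $\iota_2/\iota_1$. Such a map exists: in terms of the images of a rational basis, each of these countably many requirements fails only on a null set, because the true slopes are pairwise independent over $\mathbb Q$.

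For real $u$, put $\phi_u=u\iota_1+\iota_2$ and
$$
M(u)=\max_{v\in\{0,1\}^{2p}}\phi_u(B(v))=\phi_u(B_0)+\sum_{l\ge1}\max\{\phi_u(B_l),0\}.
$$
Define $\tilde M$ from $\tilde B$ in the same way. We claim that $M-\tilde M$ is constant.

First let $d=1$. Both sides of (4) are entire functions of $q$, so we may set $q=it$. By Lemma A.1(ii), the left side is $t^{-m}\{T(t)+o(1)\}$ for an integer $m$ and a trigonometric polynomial $T$ with frequencies among the $B(v)$.

For all but finitely many $u$, exactly one vertex of the retained coordinates maximizes $\phi_u\circ B$. Its frequency occurs only once and so has a nonzero coefficient. Thus $T\ne0$, and $M(u)$ is the maximum of $\phi_u$ over the frequencies of $T$. The same holds on the right side, with $\tilde m$ and $\tilde T$. A nonzero trigonometric polynomial is bounded and does not tend to zero. Hence $m=\tilde m$ and $T=\tilde T$, so $M=\tilde M$.

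Now let $d\ge2$, and take $w=q_1(y)$ as the variable. Each $q_j$ with $j\ge2$ is a power $w^r$ with $0<r<1$ or a positive multiple of $\log w$. Identity (4) extends to $\mathbb C\setminus(-\infty,0]$. Let $\varrho(t)$ be the value of $\operatorname{Re}q_2$ at $w=it$, so that $\varrho(t)\to\infty$ and $\varrho(t)=o(t)$. Consider the path
$$
w=u\varrho(t)+it,\qquad t\to\infty. \tag{5}
$$
Along it, $\operatorname{Re}q_2\sim\varrho$, and $\operatorname{Re}q_2,\dots,\operatorname{Re}q_d$ tend to $+\infty$ at strictly decreasing rates. The moduli $|q_1|,\dots,|q_d|$ also tend to infinity at strictly decreasing rates. Therefore
$$
\operatorname{Re}\,b^\top q=\varrho\{\phi_u(b)+o(1)\}.
$$
Moreover, for each $b\ne0$ we have $\operatorname{Re}\,b^\top q\to\pm\infty$, except for at most one $u$. The ratio $\varrho^{-1}\log|b^\top q|$ has a finite limit that does not depend on $u$.

By Lemma A.1(i), for all but finitely many $u$, the quantity $\varrho^{-1}\log|L_1'L_2|$ tends to $M(u)$ minus a constant free of $u$. The same holds for $L_1L_2'$ and $\tilde M$. This proves the claim.

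*Step 2: matching the slopes.* If $\iota_1(b)\ne0$, the function $u\mapsto\max\{\phi_u(b),0\}$ has one kink. It lies at $-\iota_2(b)/\iota_1(b)$, where the derivative increases by $|\iota_1(b)|$. The position and size of the kink determine $\iota(b)$ up to sign. If $\iota_1(b)=0$, there is no kink.

The $2p$ true slopes have their kinks at distinct positions, and kinks cannot cancel. The $p$ kinks that $\beta_1$ contributes to $\tilde M$ must therefore be supplied in $M$ by the $p$ slopes of $\beta_1'$, one each. Likewise, the slopes of $\beta_2'$ supply exactly the kink positions of $\beta_2$. Comparing sizes gives
$$
\beta_a'=(\beta_a+\Delta_a)\circ\sigma_a,\qquad a=1,2,
$$
where $\sigma_a\in\Sigma$ and $\Delta_a$ is affine with slopes in the kernel of $\iota$.

*Step 3: the remainders agree.* For $u$ away from the kinks, let $v_a(u)$ be the vertex that maximizes $\phi_u\circ\beta_a$. As $u$ increases, the pair $v(u)=(v_1(u),v_2(u))$ changes one coordinate at a time, and each coordinate changes exactly once. Consequently,
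$$
\text{the vertices }v(u)\text{ affinely span }\mathbb R^{2p}. \tag{6}
$$

For $d=1$, injectivity of $\iota$ makes each $\Delta_a$ constant, and $M=\tilde M$ then gives $\Delta_1=\Delta_2$.

For $d\ge2$, apply Lemma A.1(i) along (5) to $L_a'$ and $L_a$. They have equally many factors $z_l$, each asymptotic to a nonzero multiple of $q_1$. Hence
$$
L_a'/L_a=\exp\{\Delta_a(v_a(u))^\top q\}\,\{C_a+o(1)\},\qquad C_a\ne0 .
$$
Put $\delta=\Delta_1(v_1(u))-\Delta_2(v_2(u))$. By (4), $e^{\delta^\top q}$ has a nonzero limit. The path is continuous, so $\delta^\top q$ converges, which forces $\delta=0$. By (6), $\Delta_1(x)-\Delta_2(\tilde x)$ vanishes identically.

In both cases, $\Delta_1=\Delta_2$ is a constant $\Delta$. The true slopes are nonzero and distinct up to sign, so $\beta_1$ and $\beta_1'$ determine $\sigma_1$ and $\Delta$. Pairing group 1 with each other group therefore gives the same $\Delta$. Finally, $\gamma_1=0$ implies $\Delta\in\beta_1'([0,1]^p)\subset\mathcal N(G_0')$, so we may recenter by $\Delta$. ∎

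**Proof of Theorem 3.2(b).** Write $q_1=y^s$. The functions $L_a$ and $L_a'$ are entire in $y$, of order at most $s$.

We first show that $L_1$ and $L_2$ have no common complex zero for almost all slopes. Fix the slopes of group 1. At each of the countably many zeros of $L_1$, the value of $L_2$ is real-analytic in the slopes of group 2. These slopes range over a convex open set containing the origin, where the value is nonzero. So the slopes of group 2 that give a common zero form a null set. The set of all slopes giving a common zero is a countable union of compact sets, and Fubini's theorem shows that it is null.

Outside this set, $H=L_1'/L_1=L_2'/L_2$ is entire. An entire quotient of entire functions of order at most $s$ has order at most $s$ (Levin, 1996). Consider a ray $\arg y=\omega$ with $\cos(s\omega)\ne0$. Since $\beta_1'=\beta_1\circ\sigma_1$, Lemma A.1(i) shows that $H$ has a finite limit along it.

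Finitely many such rays divide the plane into sectors of opening less than $\pi/s$. By the Phragmén–Lindelöf principle, $H$ is bounded in each sector, and by Liouville's theorem it is constant. Since $dG_0=H\,dG_0'$, we conclude that $G_0'=G_0$. ∎

**Proof of Theorem 3.2(c).** Perturb $\mu_a$ to $(1+\epsilon r)\mu_a$, where $r$ is smooth with mean zero. This leaves $G_0$ unchanged and has score $E\{r(X)\mid Y,A=a\}$ in group $a$.

Suppose that a mean-zero $\zeta\in L^2(F_a)$ is orthogonal to all these scores. Then $E\{\zeta(Y)\mid X,A=a\}=0$. The scalar $\beta_a(X)$ has a positive density on some interval and $q$ is injective, so completeness of the exponential family gives $\zeta=0$. These scores are therefore dense among the mean-zero functions of $Y$ in every group.

It follows that the score of a perturbation moving $G_0(E)$ at unit rate can be cancelled to any accuracy by perturbing $\mu$. The information for $G_0(E)$ is zero, which excludes regular estimators (van der Vaart, 1998, Theorem 25.32). ∎

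**Lemma A.2.** *Let $\gamma\in\mathcal N(G_0)\cap\mathcal N(G')$, and let $m,m'$ be distributions on $[0,1]^p$. Put $\beta(x)=\gamma+\sum_lx_lb_l$. If*
$$
\int G_0^{\beta(x)}dm(x)=\int (G')^{\beta(x)}dm'(x)
$$
*for a positive-measure set of slopes admissible for both baselines, then $G'=G_0$ and $m'=m$.*

*Proof.* Evaluated on any Borel set, both sides are analytic in the slopes on a convex open set containing the origin. They therefore agree throughout that set. At the origin we obtain $G_0^\gamma=(G')^\gamma$, so $G'=G_0$.

Next take $b_l=t_le_1$ for a small $t\in\mathbb R^p$. The normalizing constant is a positive function $C(t^\top x)$, and
$$
\int e^{(t^\top x)q_1(y)}\,C(t^\top x)\,d(m-m')(x)=0\quad\text{on }I .
$$
By uniqueness of Laplace transforms, $t^\top x$ has the same distribution under $m$ and $m'$. The Cramér–Wold theorem gives $m=m'$. ∎

**Proof of Theorem 3.3.** The specifications listed in (a) clearly give the same margins. Conversely, we may assume that the slopes are separated. By Theorem 3.2(a), any recentered solution has $\beta_a'=\beta_a\circ\sigma_a$ and
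$$
\int (G_0')^{\beta_a(x)}\,d(\sigma_a\mu_a)(x)=\int G_0^{\beta_a(x)}\,d\mu_a(x),\qquad a=1,\dots,K, \tag{7}
$$
where $\sigma_a\mu_a$ denotes the image measure.

Given $\beta_c$ and $\sigma_c$, equation $c$ of (7) has at most one solution $G_0'$. This is the classical uniqueness property of the Schrödinger system, and we recall its proof. Two solutions give joint laws $Q',Q''$ of $(X,Y)$ with the same margins, and
$$
\log(dQ''/dQ')=\{\alpha_c''(x)-\alpha_c'(x)\}+\log\{L_c'(y)/L_c''(y)\}.
$$
The first term is bounded, and hence so is the second. Each integrates to zero against $Q''-Q'$. The two Kullback–Leibler divergences thus sum to zero. So $Q'=Q''$, and the two baselines coincide.

Now fix $a$, a group $c\ne a$, and the slopes of every group except $a$. As $\sigma_c$ and $\sigma_a$ range over $\Sigma$, there are only finitely many candidates $(G_0',\sigma_a)$. By Lemma A.2, a candidate satisfies equation $a$ of (7) only for a null set of slopes of group $a$, unless $G_0'=G_0$ and $\sigma_a\in\Sigma_a$.

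The set of all slopes admitting a solution with $G_0'\ne G_0$ or $\sigma_a\notin\Sigma_a$ is the projection of a Borel set along the Polish space of baselines. It is therefore Lebesgue measurable, and it is null by Fubini's theorem. Taking the union over $a$ proves (a).

By (a), the possible values of $F_{a|c}$ are $\int G_0^{\beta_a(x)}d(\sigma\mu_c)(x)$ for $\sigma\in\Sigma_a$. They coincide if $\Sigma_a\subseteq\Sigma_c$. Otherwise, Lemma A.2 shows that two of them differ for almost all slopes. This proves (b). ∎

**Lemma A.3.** *Let the slopes be separated. For affine maps $D_a:\mathbb R^p\to\mathbb R^d$ and smooth functions $r_a$, put*
$$
\dot L_a(y)=\int\{D_a(x)^\top q(y)+r_a(x)\}\,k_a(x,y)\,d\mu_a(x).
$$
*If the functions $\dot L_a/L_a$ agree $G_0$-almost everywhere, then $D_1,\dots,D_K$ are all equal to the same constant.*

*Proof.* Consider any two groups, labeled 1 and 2. The identity $\dot L_1L_2-L_1\dot L_2=0$ on $I$ reads
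$$
\int_{\mathcal X\times\mathcal X}(D^\top q+r)\,f\,e^{B^\top q}\,d\lambda=0 .
$$
Here $B=\beta_1(x)+\beta_2(\tilde x)$, $D=D_1(x)-D_2(\tilde x)$, $r$ is smooth, and $f$ is smooth and positive.

Suppose $D\not\equiv0$, and let $D^{(j)}$ be its first component that is not identically zero. Divide the identity by $q_j$ and apply Lemma A.1 term by term.

For $d\ge2$, use the path (5), along which $1/q_j\to0$ and $q_i/q_j\to0$ for $i>j$. This gives $D^{(j)}(v(u))=0$.

For $d=1$, set $q=it$. The trigonometric polynomial $\sum_v\varepsilon_vD(v)f(v)e^{itB(v)}$ tends to zero and therefore vanishes. The frequency $B(v(u))$ occurs only once, so again $D(v(u))=0$.

In either case (6) gives $D^{(j)}\equiv0$, a contradiction. ∎

**Proof of Theorem 4.1.** As in Murphy et al. (1997), we show that the information operator is an invertible operator plus a compact one. Lemma A.3 supplies its injectivity. Write $\vartheta=(\theta,G_0,\mu)$, mark true values by a star where necessary, and let $P_n=(\nu_{a,n},\xi_{a,n})_a$ be the empirical version of $P=(\nu_a,\xi_a)_a$.

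*Step 1: consistency.* The set of all $\vartheta$ with $\theta\in\Theta$, $G_0$ on $\mathcal Y$ and $\mu_a$ on $\mathcal X$ is weakly compact. Let $\mathrm{KL}(m\|m')=\int\log(dm/dm')\,dm$, taken to be infinite unless $m\ll m'$. Up to a term free of $\vartheta$, $\ell_n/n$ equals $\ell(\vartheta,P_n)$, where
$$
\ell(\vartheta,P)=-\mathrm{KL}(\nu\|G_0)-\sum_a\mathrm{KL}(\xi_a\|\mu_a)+\sum_a\int\log L_a\,d\nu_a .
$$
The last sum is jointly continuous and the divergences are jointly lower semicontinuous. So $\ell$ is upper semicontinuous, and a maximizer exists.

Consider the feasible point with $\theta=\theta^*$, $G_0\propto\nu_n/\sum_a\rho_aL_a^*$ and $\mu_a\propto\xi_{a,n}$. Its value tends almost surely to $\ell(\vartheta^*,P)$. Every limit point $\vartheta$ of $\widehat\vartheta$ therefore satisfies
$$
0\ge\ell(\vartheta^*,P)-\ell(\vartheta,P)=\sum_a\rho_a\mathrm{KL}(F_a^*\|F_a)+\sum_a\tau_a\mathrm{KL}(\mu_a^*\|\mu_a).
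$$
Thus $\vartheta$ has the true margins. Theorem 3.3, condition (ii) and $\gamma_1=0$ give $\vartheta=\vartheta^*$.

*Step 2: a smooth estimating equation.* Let $\eta=(\theta,g_0,\dots,g_K)$, with $g_0$ in the Sobolev space $H^1(\mathcal Y)$ and $g_a\in H^p([0,1]^p)$ for $a\ge1$. Both spaces are Banach algebras, compactly embedded in the continuous functions.

Regard $P$ as an element of the product $\mathbb D$ of their duals. Weak convergence of finite positive measures implies convergence in $\mathbb D$. Point masses have bounded norm, so $\sqrt n(P_n-P)$ converges weakly in $\mathbb D$ by the Hilbert space central limit theorem.

Set $G_0=e^{g_0}\nu$ and $\mu_a=e^{g_a}\xi_a$, with total masses $m_0$ and $m_a$. Define $k_a,L_a,w_a,W$ from these measures as before, and let $\pi_a$ be the total mass of $\nu_a$ and $\xi_a$ together. Put
$$
\mathcal M(\eta,P)=\int g_0\,d\nu+\sum_a\Big\{\int\log L_a\,d\nu_a+\int g_a\,d\xi_a-\pi_am_a\Big\}-\tfrac12(m_0-1)^2 .
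$$
If $\vartheta$ denotes the parameter with the measures normalized, then
$$
\mathcal M(\eta,P)=\ell(\vartheta,P)+\sum_a\pi_a(\log m_a-m_a)-\tfrac12(m_0-1)^2. \tag{8}
$$
The added terms are maximized at unit masses.

Use the pairing $\theta^\top\theta'+\int g_0g_0'\,d\nu+\sum_a\int g_ag_a'\,d\xi_a$. The gradient of $\mathcal M$ is
$$
\Psi(\eta,P)=\Big(\sum_a\int\nabla_\theta\log L_a\,d\nu_a,\quad 1-e^{g_0}(W+m_0-1),\quad \{1-e^{g_a}(\pi_a-w_a)\}_a\Big).
$$
Setting it to zero gives (3). The map $\Psi$ is composed of integral operators with smooth kernels, dual pairings, products, exponentials, and reciprocals of positive functions. It is therefore continuously differentiable near the truth, with values in the space of $\eta$.

At any model point, $w_a=\rho_a$. Hence $\Psi$ vanishes at
$$
g_0=-\log\sum_a\rho_aL_a,\qquad g_a=-\log\tau_a. \tag{9}
$$
Let $\eta^*$ be this point at the truth.

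*Step 3: invertibility.* At $(\eta^*,P)$, the derivative of $\Psi$ in $\eta$ has the form $\dot\eta\mapsto-\dot\eta+\mathcal K\dot\eta$. Here $\mathcal K\dot\eta$ is a bounded linear function of $\dot\theta$ and the measures $\dot g_0\nu$ and $\dot g_a\xi_a$. The compact embeddings make $\mathcal K$ compact. By the Fredholm alternative, it suffices to prove injectivity.

Let $\dot\eta$ lie in the kernel. Then the second derivative of (8) in the direction $\dot\eta$ vanishes. This second derivative is
$$
-E(S^2)-\sum_a\pi_a\dot m_a^2-\dot m_0^2,
$$
where $S$ is the score of the normalized model. Thus $S=0$ and $\dot m_0=\dot m_a=0$.

In the covariate file $S=\dot g_a$, so $\dot g_a=0$ $\mu_a$-almost everywhere. In the response file we then have $S=\dot g_0+\dot L_a/L_a$, where $\dot L_a$ is as in Lemma A.3 with $D_a=\dot\beta_a$ and $r_a=\dot\alpha_a$. That lemma and $\dot\gamma_1=0$ give $\dot\theta=0$.

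The equation $S=0$ now reads
$$
\dot g_0(Y)=E\big[E\{\dot g_0(Y)\mid X,A\}\,\big|\,Y,A\big].
$$
Multiplying by $\dot g_0(Y)$ and taking expectations gives $\operatorname{Var}\{\dot g_0(Y)\mid X,A\}=0$. So $\dot g_0$ is constant $G_0$-almost everywhere, and the constant is zero because $\dot m_0=0$. Therefore $\mathcal K\dot\eta=0$, and $\dot\eta=0$.

*Step 4: linearization.* By the implicit function theorem, $\Psi(\eta,Q)=0$ has a locally unique solution $\eta=\Xi(Q)$ for $Q$ near $P$, and $\Xi$ is continuously differentiable.

Extend the fitted weights beyond the data by $\widehat g_0=-\log\widehat W$ and $\widehat g_a=-\log(\pi_{a,n}-\widehat w_a)$. By Step 1, these functions are eventually well defined and converge to (9) together with their derivatives. By (3), $\Psi(\widehat\eta,P_n)=0$. Thus $\widehat\eta=\Xi(P_n)$ eventually, and $\widehat\theta$ is asymptotically linear.

Let $\omega(Q)=e^{g_0}\int k_a(x,\cdot)\,d\mu_c(x)$, evaluated at $(\Xi(Q),Q)$. This map is continuously differentiable into $H^1(\mathcal Y)$, and $\widehat F_{a|c}=\omega(P_n)\nu_n$. The measure $h(\nu_n-\nu)$ has dual norm $O_P(n^{-1/2})$, so
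$$
\int h\,d(\widehat F_{a|c}-F_{a|c})=\int h\,\omega(P)\,d(\nu_n-\nu)+\int h\,\dot\omega(P_n-P)\,d\nu+o_P(n^{-1/2}). \tag{10}
$$
This is asymptotic linearity with a bounded influence function.

For indicators of half-lines, integration by parts bounds that dual norm by a constant times the Kolmogorov distance between $\nu_n$ and $\nu$. The remainder in (10) is then uniform. The first term is an empirical process over a bounded Vapnik–Chervonenkis class, and the second is a bounded linear image of $P_n-P$. Both are asymptotically tight at rate $\sqrt n$, which proves (b).

*Step 5: efficiency.* Let $\varphi$ be one of these influence functions. Consider a submodel that perturbs $\theta$ and the cell probabilities $\rho_a,\tau_a$, and perturbs $G_0$ and $\mu_a$ in bounded directions. Write $P_\epsilon$ for its laws and $S$ for its score. Along it, (9) solves the estimating equation and so equals $\Xi(P_\epsilon)$. The derivative of the estimand is therefore $E(\varphi S)$, so $\varphi$ is a gradient.

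It remains to show that $E(\varphi\zeta)=0$ for every mean-zero $\zeta\in L^2(P)$ orthogonal to all such scores. Let $(\dot\nu_a,\dot\xi_a)_a$ represent the signed measure $\zeta P$, and put
$$
\dot\nu=\sum_a\dot\nu_a,\qquad\dot w_a=\int\frac{k_a}{L_a}\,d\dot\nu_a,\qquad \dot W=\sum_a\int k_a\dot w_a\,d\mu_a .
$$
Orthogonality to the scores for the cell probabilities shows that each $\dot\nu_a$ and $\dot\xi_a$ has total mass zero. Orthogonality to the scores for $\theta$, $G_0$ and $\mu_a$ gives, respectively,
$$
\sum_a\int\nabla_\theta\log L_a\,d\dot\nu_a=0,\qquad \dot\nu=\dot W\,G_0,\qquad \dot\xi_a=-\dot w_a\,\mu_a. \tag{11}
$$

Define $\dot\eta$ by $\dot\theta=0$, $\dot g_0=-e^{g_0}\dot W$ and $\dot g_a=e^{g_a}\dot w_a$. By (11), the measures $e^{g_0}\nu$ and $e^{g_a}\xi_a$ have zero derivative in the direction $(\dot\eta,\zeta P)$. The derivative of $\Psi$ in this direction thus has components
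$$
\sum_a\int\nabla_\theta\log L_a\,d\dot\nu_a,\qquad -\dot g_0-e^{g_0}\dot W,\qquad -\dot g_a+e^{g_a}\dot w_a,
$$
all of which vanish. Hence $\dot\eta=\dot\Xi(\zeta P)$.

So the fitted $\theta$, $G_0$ and $\mu$ have zero derivative in the direction $\zeta P$, which means that $E(\varphi\zeta)=0$. Thus $\varphi$ lies in the closed tangent space and is the efficient influence function. An asymptotically linear estimator with this influence function is regular and efficient (van der Vaart, 1998, Lemma 25.23). This proves (a).

*Step 6: openness.* Apart from condition (i), the proof uses the hypotheses only for identification in Step 1 and invertibility in Step 3. Invertibility persists near $\vartheta^*$ by continuity.

Suppose that identification fails along a sequence $\vartheta_j\to\vartheta^*$, with $\vartheta_j'\ne\vartheta_j$ giving the same law $P_j$. Compactness and identification at $\vartheta^*$ imply $\vartheta_j'\to\vartheta^*$. The corresponding points (9) both converge to $\eta^*$, and both solve $\Psi(\cdot,P_j)=0$. They therefore coincide for large $j$, so $\vartheta_j'=\vartheta_j$. This contradiction proves (c). ∎
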